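\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{algorithm,algorithmic}

\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cls}{\mathcal{C}(\Delta,\mu,\sigma)}
\newcommand{\sqr}{\hfill$\square$}

\title{The Evaluation Complexity of Solution Tracking in Strongly Regular Parametric Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semismooth predictor-corrector (SSPC) method of Liao-McPherson, Nicotra and Kolmanovsky passes from one parameter value to the next on a uniform grid, and its authors expect adaptive steps to do better. This paper determines how many derivative evaluations can be saved, by adaptive steps or by any other method. We consider possibly nonconvex programs with normalized smooth data and multipliers, a parameter change of length $\Delta\le1$, strong regularity with modulus $1/\mu$ on balls of radius $\mu$, and active constraint Jacobians with singular values at least $\sigma$. The worst-case number of evaluations is of order
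\[
N=\min\big\{\Delta\mu^{-2},\ (\sqrt\Delta+\Delta/\sigma)\,\mu^{-3/2}\big\}
\]
when $N$ is large and the residual tolerance is $\mu^2N^{-k}$ for a fixed $k\ge8$. A uniform grid needs at least order $\Delta\mu^{-2}$ steps. The upper bound is attained in every dimension by an adaptive predictor-corrector method, whose subproblems are parametric quadratic programs if inequality constraints are present. The lower bound holds for all randomized methods, on problems with at most six variables and exactly one KKT point for each parameter value.
\end{abstract}

\section{Introduction}
In model predictive control and other real-time applications, a nonlinear program has to be solved again whenever its parameter changes. Solution tracking methods start from the previous solution and follow the solution trajectory to the new one. The number of steps needed to do so limits the sampling rate.

In \cite{zavala,dkrv} tracking error estimates were derived from Robinson's strong regularity \cite{robinson}. In \cite{sspc} the semismooth predictor-corrector (SSPC) method was introduced under the same hypothesis. It splits a parameter change of length $\Delta$ into $\lceil\Delta/\kappa\rceil$ equal steps, where $\kappa$ is tuned by the user. Remark~2 of \cite{sspc} anticipates that adaptive steps would be more robust or more efficient and leaves them for future work. The same paper reports numerical difficulties that it tentatively attributes to the linear independence constraint qualification (LICQ).

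For systems of equations, the number of adaptive steps has been bounded by a weighted length of the path \cite{shub,lee}. For convex parametric problems, evaluation bounds were given in \cite{liu}. The closest upper bound to ours is in \cite{dn}, where a descent estimate is used to count path-following steps for self-concordant functions. For a $\mu$-strongly convex function with Lipschitz Hessian that count scales as $\mu^{-3/2}$, up to logarithms, and cubic regularization is faster. Lower bounds for all methods are known for finding stationary points of nonconvex functions \cite{vavasis,cdhs,bm}. Those bounds do not provide the method with a regular trajectory that leads to the answer.

In this paper we determine the worst-case number of evaluations needed for tracking. Let $1/\mu$ be the modulus of strong regularity and let $\sigma$ measure the LICQ. Under the normalizations of Section~\ref{ss:problem}, and for small tolerances, the number is of order
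\begin{equation}\label{eq:N}
N=\min\left\{\frac{\Delta}{\mu^2},\ \frac{\sqrt\Delta+\Delta/\sigma}{\mu^{3/2}}\right\},
\end{equation}
apart from an additive double logarithm for the final Newton iterations. Table~\ref{tab} compares this with the uniform grid. Adaptive steps lower the exponent of $1/\mu$ from $2$ to $3/2$ when $\Delta$ and $\sigma$ are fixed. The gain shrinks as the LICQ deteriorates and disappears at $\sigma=\sqrt\mu$. No choice of predictor, corrector, complementarity function or line search can improve on \eqref{eq:N}.

\begin{table}[h]
\centering
\caption{The three regimes, up to absolute constants.}
\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|}
\hline
Regime & $N$ & Gain over $\Delta\mu^{-2}$\\ \hline
$\min\{\Delta,\sigma^2\}\le\mu$ & $\Delta\mu^{-2}$ & $1$\\ \hline
$\mu\le\Delta\le\sigma^2$ & $\sqrt\Delta\,\mu^{-3/2}$ & $\sqrt{\Delta/\mu}$\\ \hline
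$\mu\le\sigma^2\le\Delta$ & $\Delta\sigma^{-1}\mu^{-3/2}$ & $\sigma/\sqrt\mu$\\ \hline
\end{tabular}
\end{table}

The upper bound rests on an estimate of the length of the primal-dual trajectory, which needs no convexity and allows arbitrary active set changes. The examples for the lower bound have a single KKT point, so they satisfy the requirement in \cite{sspc} that \emph{every} KKT point be a regular minimizer. We also show that the exponent $3/2$ persists for trajectories confined to a cube, with $O(\log(1/\mu))$ variables.

Several of our tools are borrowed. The local analysis is Robinson's contraction argument \cite{robinson}. Hiding a minimizer at the end of a random walk is due to Aldous \cite{aldous}, and was used for smooth functions in \cite{bm}. Our counting argument follows the adversary arguments of \cite{aaronson,zhang}. The bounded example uses a chain modeled on Nesterov's Chebyshev--Rosenbrock function \cite{jarre}.

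Section~\ref{ss:problem} defines the problem class and Section~\ref{ss:model} the cost of a method. Section~\ref{ss:steps} analyzes one step and bounds the length of the trajectory. Section~\ref{ss:algo} presents the adaptive algorithm and compares it with the uniform grid. Section~\ref{ss:lower} contains the lower bounds, and Section~\ref{ss:concl} concludes.

\section{Problem formulation and regularity assumptions}\label{ss:problem}
We restrict the parameter to the segment between two consecutive values and measure it by arclength. This gives the programs
\begin{equation}\label{eq:NLP}
\min_{z\in\reals^n} f(z,p)\quad\text{s.t.}\quad g(z,p)=0,\quad c(z,p)\le0,
\end{equation}
for $p\in[0,\Delta]$, with $m$ equalities and $q$ inequalities. Let $x=(z,\lambda,v)$ and $L=f+\lambda^\top g+v^\top c$. As in \cite{sspc}, accuracy is measured by the KKT residual
\[
F(x,p)=(\nabla_zL,\ g,\ \min(-c,v)).
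\]
The equation $F=0$ is equivalent to $0\in G(x,p)+\mathcal N(x)$, where $G=(\nabla_zL,-g,-c)$ and $\mathcal N$ is the normal cone mapping of $\reals^{n+m}\times\reals^q_+$. Norms are Euclidean or the induced operator norms.

For $\Delta,\mu,\sigma\in(0,1]$, the class $\cls$ consists of all programs \eqref{eq:NLP}, of any dimensions, together with a continuous trajectory $x^*(p)$ of KKT points, that satisfy the following three assumptions.

\begin{ass}\label{a1}
(Normalization) The map $(f,g,c)$ is $\mathcal C^2$ in $(z,p)$. Its second derivative has norm at most $1$ and is $1$-Lipschitz. Along the trajectory, $\|\nabla_p(f,g,c)\|\le1$ and $\|(\lambda^*,v^*)\|\le1$.
\end{ass}

\begin{ass}\label{a2}
At each $x^*(p)$, the Jacobian $A_a$ in $z$ of the equality and active inequality constraints satisfies $\|A_a^\top w\|\ge\sigma\|w\|$ for all $w$. Moreover, the strong second order sufficient condition (SSOSC) holds: $\nabla_z^2L$ is positive definite on the null space of the Jacobian of $g$ and of those $c_i$ with $v_i^*>0$.
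\end{ass}

\begin{ass}\label{a3}
(Strong regularity) For each $p$ and each $e$ with $\|e\|\le\mu^2$, writing $x^*=x^*(p)$, the inclusion
\begin{equation}\label{eq:lin}
e\in G(x^*,p)+\nabla_xG(x^*,p)(\xi-x^*)+\mathcal N(\xi)
\end{equation}
has exactly one solution $\xi=S_p(e)$ with $\|\xi-x^*\|\le\mu$. The map $S_p$ is $(1/\mu)$-Lipschitz.
\end{ass}

\begin{rmk}
If $q=0$, Assumption~\ref{a3} says only that $\|\nabla_xF(x^*,p)^{-1}\|\le1/\mu$. If $q>0$, it also fixes the size of the neighbourhoods in the definition of strong regularity. Strong regularity is uniform along a compact trajectory \cite{dkrv}, so the pointwise LICQ and SSOSC imply Assumptions~\ref{a2} and \ref{a3} for some $\mu,\sigma>0$.
\end{rmk}

\section{The evaluation model}\label{ss:model}
A method receives $\Delta,\mu,\sigma$, the point $x^*(0)$ and a tolerance $\eps>0$. It \emph{succeeds} if it returns $x$ with $\|F(x,\Delta)\|\le\eps$. It learns about the program only through \emph{evaluations}. An evaluation at a point $(z,p)$ of the method's choice returns $(f,g,c)$ and all derivatives that exist there. The method may be adaptive and randomized, and it need not stay near the trajectory. Its \emph{budget} is the largest number of evaluations it may make.

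Our algorithm uses derivatives up to order two. The lower bounds allow all orders. Throughout, $C$ denotes an absolute constant whose value may change, and the constants in $O(\cdot)$ are absolute. In particular they do not depend on $n$, $m$ or $q$.

\section{The predictor and corrector steps}\label{ss:steps}
Given $(x,p)$, one evaluation determines the subproblem
\begin{multline}\label{eq:step}
0\in G(x,p)+\nabla_xG(x,p)(\xi-x)\\
+\nabla_pG(x,p)(p'-p)+\mathcal N(\xi)
\end{multline}
for every target $p'$. This is the KKT system of a quadratic program with parameter $p'$. If $q=0$, it is the SSPC predictor for $p'>p$ and the SSPC corrector for $p'=p$.

\begin{lem}\label{lem:step}
There is an absolute constant $K\ge1$ with the following property. For a problem in $\cls$, suppose that
\[
d=\|x-x^*(p')\|+|p'-p|\le\mu/(2K).
\]
Then \eqref{eq:step} has exactly one solution $\xi$ within distance $\mu$ of $x^*(p')$, and
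\[
\|\xi-x^*(p')\|\le Kd^2/\mu,\qquad\|F(\xi,p')\|\le Kd^2.
\]
\end{lem}
\begin{proof}
On the convex set $\|(\lambda,v)\|\le2$, the derivative of $G$ has an absolute Lipschitz constant $\ell\ge1$. Put $K=2\ell$ and $x^*=x^*(p')$. Let $\mathcal R(\xi)$ be the affine part of \eqref{eq:lin} at $p'$ minus the affine part of \eqref{eq:step}. Then $\|\mathcal R(x^*)\|\le\ell d^2/2$, and $\mathcal R$ has Lipschitz constant $\ell d\le\mu/4$. Hence $\|\mathcal R\|\le\mu^2$ on the ball $\|\xi-x^*\|\le\mu$.

The solutions of \eqref{eq:step} in this ball are the fixed points of $S_{p'}\circ\mathcal R$, which is a contraction of the ball with factor $1/4$. Since $S_{p'}(0)=x^*$, the fixed point satisfies
\[
\|\xi-x^*\|\le\ell d^2/(2\mu)+\|\xi-x^*\|/4.
\]
This gives the first estimate, and so $\|(\xi,p')-(x,p)\|\le2d$. The linearization error of $G$ at $(\xi,p')$ is therefore at most $2\ell d^2$. It bounds $\|F(\xi,p')\|$, because $\min$ is $1$-Lipschitz in its first argument.
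\end{proof}

One evaluation thus covers a piece of the trajectory with length of order $\mu$. The speed of the trajectory can be of order $1/\mu$, which suggests $\Delta/\mu^2$ steps. The next theorem shows that a trajectory of minimizers can keep that speed for long only if the LICQ nearly fails.

\begin{thm}\label{thm:length}
For every problem in $\cls$, the trajectory $x^*$ is $(C/\mu)$-Lipschitz and
\[
\int_0^\Delta\|\dot x^*(p)\|\,dp\le C\mu N,
\]
where $N$ is given by \eqref{eq:N}.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The reason is that motion tangent to the active constraints lowers the slope of the optimal value, and this slope is bounded.

\section{An adaptive path-following algorithm}\label{ss:algo}
Let $r=\mu/(32K)$, and call a solution of \eqref{eq:step} \emph{near} if $\|\xi-x\|\le2r$. Algorithm~\ref{algo} advances the parameter by at most $r$, for as long as a near solution exists, and then evaluates again.

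\begin{algorithm}[H]
\caption{Adaptive predictor-corrector}\label{algo}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\REQUIRE $x^*(0)$, $\Delta$, $\mu$, $\eps$
\STATE $x\gets x^*(0)$, $p\gets0$, $J\gets\lceil\log_2\log_2(2+\mu^2/\eps)\rceil$
\WHILE{$p<\Delta$}
\STATE Evaluate at $(z,p)$
\STATE Find the largest $p^+\le\min\{p+r,\Delta\}$ such that \eqref{eq:step} has a near solution for all $p'\in[p,p^+]$
\STATE $x\gets$ the near solution for $p'=p^+$, \ $p\gets p^+$
\ENDWHILE
\FOR{$j=1,\dots,J$}
\STATE Evaluate at $(z,\Delta)$
\STATE $x\gets$ the near solution for $p'=\Delta$
\ENDFOR
\RETURN $x$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
On every problem in $\cls$, Algorithm~\ref{algo} is well defined and makes at most $1+CN+J$ evaluations. Its output satisfies $\|F(x,\Delta)\|\le\eps$ and $\|x-x^*(\Delta)\|\le\eps/\mu$.
\end{thm}
\begin{proof}
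We show that $\|x-x^*(p)\|\le r/2$ is maintained. For $p\le p'\le\min\{p+r,\Delta\}$ put $\delta(p')=\|x-x^*(p')\|$. If $\delta(p')\le3r$, Lemma~\ref{lem:step} applies with $d\le4r$. Its solution lies within $r/2$ of $x^*(p')$, and it is the only candidate for a near solution because $5r\le\mu$. A near solution therefore exists if $\delta(p')\le3r/2$ and does not exist if $\delta(p')=3r$.

The set of $p'$ that admit a near solution is closed, so $p^+$ exists. By continuity, $\delta<3r$ on $[p,p^+]$. This proves uniqueness and the invariant. If $p^+<\min\{p+r,\Delta\}$, maximality gives $\delta(p^+)\ge3r/2$, and hence $\|x^*(p^+)-x^*(p)\|\ge r$. Every pass except the last thus advances either $p$ or the arclength by at least $r$. Theorem~\ref{thm:length} and $\Delta\le\mu N$ bound the number of passes by $1+CN$.

Let $d_j$ be the error after $j$ final iterations. Lemma~\ref{lem:step} gives $Kd_j/\mu\le2^{-2^j}$. The last residual is at most $Kd_{J-1}^2\le\mu^22^{-2^J}\le\eps$, and $d_J\le\eps/\mu$.
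\end{proof}

\begin{rmk}
If $q=0$, then $\xi$ is affine in $p'$, and a pass costs one factorization and one scalar quadratic equation. If $q>0$, a pass follows a parametric quadratic program, as in \cite{ferreau}. We use this subproblem because full semismooth steps can cycle on linear complementarity problems \cite{bg}. In that case Theorem~\ref{thm:upper} counts evaluations and not pivots.
\end{rmk}

We now compare with \cite[Algorithm 1]{sspc}, started at $x^*(0)$ with $M$ steps of length $h=\Delta/M$. Each step consists of a predictor followed by full corrector steps until $\|F\|\le\eps$.

\begin{thm}\label{thm:grid}
If $h\le\mu^2/C$, the SSPC method succeeds on every problem in $\cls$ with $q=0$. If $h\ge36\mu^2$ and $\eps\le\mu^2$, it fails to terminate on some unconstrained problem in $\cls$ with $n=1$.
\end{thm}
\begin{proof}
Suppose $\|x-x^*(p)\|\le r/2$. By Theorem~\ref{thm:length} the predictor has $d\le r/2+Ch/\mu$, which is at most $4r$ if $h/\mu^2$ is small. By Lemma~\ref{lem:step} the new error is at most $r/2$, and the correctors converge without increasing it.

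For the second claim let $a=\sqrt h$, and let $\varphi$ be the odd function with
\[
\varphi'(z)=a/2+\min\{\,||z|-a|,\ 1\}.
\]
Take $f=\frac13\big(\int_0^z\varphi-(p-h)z\big)$. We have $\varphi(a)=h$ and $\varphi(3)\ge1$, so $z^*(0)=-a$ and $|z^*|\le3$. Assumption~\ref{a1} follows, and $\nabla_z^2f\ge a/6\ge\mu$. The first predictor moves by $h/\varphi'(-a)=2a$ and reaches $a$. At $p=h$ the corrector maps $a$ to $-a$ and back, with residual $h/3>\eps$.
\end{proof}

A uniform grid that works on the whole class therefore has more than $\Delta/(36\mu^2)$ steps.

\section{Worst-case examples}\label{ss:lower}
\subsection{A function with a hidden minimizer}
Fix a smooth nondecreasing function $\vartheta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Fix a smooth $\chi$ on $[0,\infty)$ with $\chi(0)=0$, $\chi'>0$ on $[0,1)$, and $\chi=1$ on $[1,\infty)$. Write $\langle\cdot\rangle=(1+\|\cdot\|^2)^{1/2}$ and
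\[
a(t)=\langle t-2\rangle-1,\qquad b(t)=\langle t+2\rangle+4,
\]
so that $1\le b-a\le9$.

Let $T$ be a positive integer and let $\omega=(\omega_1,\dots,\omega_T)$ with $\omega_j\in\{-1,1\}^3$. The smoothed walk
\[
\gamma(\tau)=\sum_{j=1}^T\omega_j\,\vartheta(\tau-j+1)
\]
vanishes for $\tau\le0$ and has norm at most $2T$. The function $\bar s=s\,\vartheta(2+s/T)\,\vartheta(3-s/T)$ equals $s$ on $[-T,2T]$, and $|\bar s|\le3T$. The first three derivatives of $\gamma$ and $\bar s$ are $O(1)$.

For $(s,t,u)\in\reals\times\reals\times\reals^3$ set
\[
\tau=\bar s\,\vartheta(t),\quad w=u-\gamma(\tau),\quad\rho=\|(t-2,w)\|.
\]
With $\eta=T^{-3}$, define
\begin{multline}\label{eq:phi}
\phi(s,t,u)=\chi(4\rho^2)+\eta\big[a(t)+\chi(\|w\|^2)(b(t)-a(t))\big]\\
+\eta^2\chi(\|w\|^2)\langle u\rangle,
\end{multline}
and let $\phi_0=1+\eta b(t)+\eta^2\langle u\rangle$. Note that $\phi_0$ does not depend on $\omega$.

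For fixed $s$, the first term of \eqref{eq:phi} is a well at $(t,u)=(2,\gamma(\bar s))$. The second term cuts a channel that follows the walk from its origin down to the well. Outside the channel the slope leads back to $t=-2$, where the third term leads to the entrance. This removes all other stationary points without revealing where the well is.

\begin{prp}\label{prp:phi}
If $T$ exceeds an absolute constant, the following hold for every $\omega$.
\begin{enumerate}
\item The derivatives of $\phi$ and $\phi_0$ of orders one to three are $O(1)$, and so is $\phi-\phi_0$. Where $\|w\|\ge1$ we have $\phi=\phi_0$.
\item We have $\phi\ge0$. Where $\rho=0$, both $\phi$ and $\nabla\phi$ vanish. At such points with $0\le s\le T$, the Hessian is a quadratic form $\mathcal H_s\succeq I/C$ in the four variables $(dt,\,du-\gamma'(s)\,ds)$.
\item If $\|\nabla_{t,u}\phi\|\le T^{-8}$, then $\rho+|\nabla_s\phi|\le C\|\nabla_{t,u}\phi\|$.
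\end{enumerate}
\end{prp}
\begin{proof}
See the appendix.
\end{proof}

We say that a point $(s,t,u)$ \emph{hits} $\omega$ if $\|w\|\le1$. The \emph{time} $\tau$ of a point does not depend on $\omega$.

\begin{lem}\label{lem:walk}
Let $\omega$ be uniformly distributed. Suppose a method evaluates $\phi$ and all its derivatives at no more than $Q$ points and then outputs a point. The probability that the output hits $\omega$ and has time $\tau>T-1$ is at most $C(Q+1)/T$.
\end{lem}
\begin{proof}
By conditioning on its random choices we may assume that the method is deterministic. Count the output as one more query, and call the probability $P$. Fix $i\in\{0,\dots,T-1\}$ and obtain $\omega'$ from $\omega$ by drawing $\omega_{i+1},\dots,\omega_T$ afresh.

A query has the same answer for $\omega$ and $\omega'$ if it hits neither. The same is true if its time is at most $i$, since the two walks then agree to infinite order at that time. The two runs therefore make the same queries up to and including the first one that has time greater than $i$ and hits $\omega$ or $\omega'$. Such a query exists with probability at least $P$. The pair $(\omega,\omega')$ is exchangeable, so with probability at least $P/2$ this query exists and hits $\omega'$.

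Now condition on $\omega$. This fixes the queries of the run on $\omega$ and their times $\tau_j$. Put $k_j=\min\{\lfloor\tau_j\rfloor,T\}$. If $\tau_j>i$, the position of the second walk at time $\tau_j$ contains $k_j-i$ complete fresh increments. A sum of $k$ independent signs lies in a given interval of length $2$ with probability $O((1+k)^{-1/2})$, and the three coordinates are independent. Hence
\[
\frac P2\le C\,\mathbb E\sum_{j:\,k_j\ge i}(1+k_j-i)^{-3/2}.
\]
The numbers $k_j$ do not depend on $i$. Summing over $i$ gives $TP/2\le C(Q+1)$.
\end{proof}

\subsection{The lower bound}
\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Suppose $N\ge C_0$ and $\eps\le\mu^2N^{-8}$. Any method that succeeds with probability at least $1/2$ on each problem in $\cls$ has budget at least $N/C_0$.

This remains true if the method only has to handle $\mathcal C^\infty$ problems that are affine in $p$, have $n\le6$, $q=0$ and at most one affine equality constraint, and have exactly one KKT point, a global minimizer, for each $p$.
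\end{thm}
\begin{proof}
\textit{Normalization.} For any $\mu\le1$ and $\sigma>0$ we build problems with zero multipliers that satisfy Assumption~\ref{a2}. They satisfy Assumption~\ref{a1} with an absolute constant $B\ge1$ in place of $1$, and $\|\nabla_xF^{-1}\|\le B/\mu$ on the trajectory. To obtain members of $\cls$, carry out the construction with $(B^2\mu,B\sigma)$ and divide $f$ and $g$ by $B$. Here $B^2\mu\le1$ because $C_0\le N\le\mu^{-2}$. The substitution reduces $N$ by a factor between $1$ and $B^4$, and it preserves the hypothesis on $\eps$. We may therefore ignore $B$.

\textit{The two families.} The primal variables include $\mu(s,t,u)\in\reals^5$. In these variables the derivatives of $\mu^3\phi$ of order $j=1,2,3$ are $O(\mu^{3-j})$. Let
\[
T_1=\min\Big\{\frac\Delta{\mu^2},\frac{\sqrt\Delta}{\mu^{3/2}}\Big\},\quad
T_2=\min\Big\{\frac\Delta{\mu^2},\frac{\Delta}{\sigma\mu^{3/2}}\Big\},
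\]
and $T=\lfloor\max\{T_1,T_2\}\rfloor$. Then $N/3\le T\le N$.

If $T_1\ge T_2$, take the unconstrained problem
\begin{equation}\label{eq:P1}
f=\mu^3\big[s^2/2-Tps/\Delta+\phi(s,t,u)\big].
\end{equation}
By Proposition~\ref{prp:phi}, stationarity in $(t,u)$ forces $\rho=0$ and $\nabla_s\phi=0$. The only KKT point is thus
\begin{equation}\label{eq:traj}
s=Tp/\Delta,\qquad t=2,\qquad u=\gamma(s),
\end{equation}
and it is a global minimizer since $\phi\ge0$. The mixed derivative of $f$ in $z$ and $p$ has norm $\mu^2T/\Delta\le1$. On the trajectory, $|\nabla_pf|\le\mu^3T^2/\Delta\le1$. The substitution $du\mapsto du-\gamma'(s)\,ds$ and its inverse have norm $O(1)$. It turns $\nabla_z^2f$ into $\mu\,\mathrm{diag}(1,\mathcal H_s)$, so $\nabla_z^2f\succeq\mu I/C$ on the trajectory.

If $T_2>T_1$, add a variable $y\in\reals$ and take
\begin{equation}\label{eq:P2}
f=y^2/2+\mu^3\phi(s,t,u),\qquad g=\sigma y+\beta\mu s-p,
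\end{equation}
where $\beta=\Delta/(\mu T)\ge\max\{\mu,\sigma\sqrt\mu\}$. Stationarity in $(t,u)$ again gives $\rho=0$ and $\nabla_s\phi=0$. Stationarity in $s$ and $y$ then gives $\lambda=y=0$, and feasibility gives \eqref{eq:traj}. This point is a global minimizer since $f$ vanishes there. The constraint gradient has norm at least $\sigma$. After the same substitution, the KKT matrix has the diagonal blocks $\mu\mathcal H_s$ and, in the variables $(y,\mu s,\lambda)$,
\begin{equation}\label{eq:block}
\begin{bmatrix}1&0&\sigma\\0&0&\beta\\ \sigma&\beta&0\end{bmatrix}
=\begin{bmatrix}1&-\sigma/\beta&0\\-\sigma/\beta&\sigma^2/\beta^2&1/\beta\\0&1/\beta&0\end{bmatrix}^{-1}.
\end{equation}
Its inverse therefore has norm $O(1/\mu)$. The SSOSC holds because the Hessian is positive semidefinite and the KKT matrix is nonsingular.

\textit{The reduction.} In both families $x^*(0)$ is independent of $\omega$, and an evaluation can be simulated by one evaluation of $\phi$. Suppose that $\|F(x,\Delta)\|\le\eps\le\mu^2T^{-8}$. Then $\|\nabla_{t,u}\phi\|\le T^{-8}$, so $\rho+|\nabla_s\phi|=O(T^{-8})$. The remaining components of $F$ give $|s-T|=O(T^{-8})$, directly for \eqref{eq:P1} and through \eqref{eq:block} for \eqref{eq:P2}. For large $T$ the output thus hits $\omega$ and has time $\tau=s>T-1$. Lemma~\ref{lem:walk} gives $Q+1\ge T/C$ for the budget $Q$.
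\end{proof}

For $\eps=\mu^2N^{-k}$ with fixed $k\ge8$, the term $J$ grows only like $\log\log N$. Theorems~\ref{thm:upper} and \ref{thm:lower} then agree up to a constant factor in all three regimes.

\subsection{Bounded trajectories}
For $\Delta=\sigma=1$, the minimizer of \eqref{eq:P1} travels a distance of order $\mu^{-1/2}$ in one direction. Decision variables in control problems are usually bounded, so one might hope to do better there. However, the long trajectory can be coiled inside a cube.

\begin{thm}\label{thm:cube}
Consider the unconstrained $\mathcal C^\infty$ problems in $\mathcal C(1,\mu,1)$ that have $n$ variables and, for each $p$, exactly one stationary point, which lies in $[-1,1]^n$. Let $\eps\le\mu^{14}$, and let $Q$ be the budget of a method that succeeds with probability at least $1/2$ on each of them.
\begin{enumerate}
\item For all small $\mu$ there is an $n=O(\log(1/\mu))$ for which $Q\ge\mu^{-3/2}/C$.
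\item For each odd $n\ge7$ there is a $C_n$ such that, for $\mu\le1/C_n$,
\[
Q\ge\mu^{-\frac32+\frac3{2n-4}}/C_n.
\]
\end{enumerate}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

\begin{rmk}
The examples in this section are nonconvex and nearly flat in some directions away from the solution, which is why the tolerance has to be small. Their derivatives are uniformly bounded only up to order three. We make no claim of optimality for convex problems, for loose tolerances, or for classes with bounds on higher derivatives.
\end{rmk}

\section{Conclusions}\label{ss:concl}
We have shown that, on the class $\cls$ and for small tolerances, solution tracking takes order $N$ evaluations, apart from the final Newton iterations. When $\min\{\Delta,\sigma^2\}$ is much larger than $\mu$, adaptive steps improve on the uniform grid of \cite{sspc} by a factor of order $\min\{\sqrt\Delta,\sigma\}/\sqrt\mu$. Otherwise no method improves on the order $\Delta\mu^{-2}$. We have not determined the exact exponent for bounded trajectories in a fixed dimension.

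\appendix
This appendix contains the proofs of the length estimate, of the properties of $\phi$, and of the lower bound for bounded trajectories.

\subsection{Proof of Theorem~\ref{thm:length}}
\textit{Lipschitz continuity.} The point $x^*(p')$ solves \eqref{eq:lin} at $p$ for some $e$ with
\[
\|e\|\le C|p'-p|+C\|x^*(p')-x^*(p)\|^2.
\]
Continuity and Assumption~\ref{a3} give $\|x^*(p')-x^*(p)\|\le C|p'-p|/\mu$ for $p'$ near $p$. Thus $x^*$ is $(C/\mu)$-Lipschitz and has length at most $C\Delta/\mu$. If $\sigma^2\le\mu$, then $N=\Delta/\mu^2$ and we are done. Assume from now on that $\sigma^2>\mu$.

\textit{The KKT matrix.} Fix $p\in(0,\Delta)$ at which $x^*$ is differentiable, and drop the stars. Let $I=\{i:v_i>0\}$, $\tilde g=(g,c_I)$ and $\nu=(\lambda,v_I)$. Put $A=\nabla_z\tilde g$, $H=\nabla_z^2L$ and $l=\nabla_{zp}L$. Both $H$ and $l$ have norm $O(1)$. For $i\notin I$ the function $v_i$ has a minimum at $p$, so $\dot v_i=0$. Differentiating the KKT conditions gives
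\begin{equation}\label{eq:sens}
\mathcal K\begin{bmatrix}\dot z\\ \dot\nu\end{bmatrix}
=-\begin{bmatrix}l\\ \nabla_p\tilde g\end{bmatrix},\qquad
\mathcal K=\begin{bmatrix}H&A^\top\\A&0\end{bmatrix}.
\end{equation}

We claim that $\|\mathcal K^{-1}\|\le1/\mu$. Let $e_0$ have small negative entries in the inequality rows $i\notin I$ and zeros elsewhere. Then $x$ solves \eqref{eq:lin} for $e_0$, with strict inequality in those rows. Perturb $(z,\nu)$ by a sufficiently small vector $\pi$. The perturbed point solves \eqref{eq:lin} for an $e$ that agrees with $e_0$ in those rows and has $\|e-e_0\|=\|\mathcal K\pi\|$. Assumption~\ref{a3} gives $\|\pi\|\le\|\mathcal K\pi\|/\mu$, as claimed.

By the SSOSC, the minimum $\theta$ of $a^\top Ha$ over unit vectors $a\in\ker A$ is positive. A minimizer satisfies $\mathcal K(a,\nu')=(\theta a,0)$ for some $\nu'$. Hence $\theta\ge\mu$.

\textit{Primal speed.} Write $\dot z=a+b$ with $a\in\ker A$ and $b\perp\ker A$. Assumption~\ref{a2} and \eqref{eq:sens} give $\|b\|\le1/\sigma$. With $\mathcal E=a^\top Ha$ we obtain
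\begin{equation}\label{eq:zdot}
\|\dot z\|\le\sqrt{\mathcal E/\mu}+1/\sigma.
\end{equation}

\textit{Dual speed.} Let $w$ be a unit vector and solve $\mathcal K(d,\nu')=(0,w)$. Split $d=d_0+d_1$ with $d_0\in\ker A$ and $d_1\perp\ker A$. Then $\|d_1\|\le1/\sigma$ and $\|\nu'\|\le1/\mu$. The vector $Hd=-A^\top\nu'$ is orthogonal to $\ker A$, and $d^\top Hd=-w^\top\nu'$. Therefore
\[
d_0^\top Hd_0=d_1^\top Hd_1+w^\top\nu'\le C/\sigma^2+1/\mu\le C/\mu.
\]
From \eqref{eq:sens} and $d^\top Ha=0$,
\[
w^\top\dot\nu=d_1^\top A^\top\dot\nu=d_0^\top Ha-d_1^\top(Hb+l).
\]
The Cauchy--Schwarz inequality for $H$ on $\ker A$ now gives
\begin{equation}\label{eq:nudot}
\|\dot\nu\|\le C\sqrt{\mathcal E/\mu}+C/\sigma^2.
\end{equation}

\textit{Integration.} The function $W(p)=\nabla_pL(x^*(p),p)$ is Lipschitz, and $|W|\le2$. By \eqref{eq:sens},
\[
l^\top a=-a^\top H(a+b),\qquad
\nabla_p\tilde g^\top\dot\nu=b^\top H(a+b)+b^\top l.
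\]
The mixed terms $a^\top Hb$ cancel in the derivative of $W$:
\begin{align*}
\dot W&=\nabla_p^2L+l^\top(a+b)+\nabla_p\tilde g^\top\dot\nu\\
&=\nabla_p^2L-\mathcal E+b^\top Hb+2b^\top l.
\end{align*}
So $\mathcal E\le C/\sigma^2-\dot W$ almost everywhere, and
\[
\int_0^\Delta\sqrt{\mathcal E}\,dp\le\Big(\Delta\int_0^\Delta\mathcal E\,dp\Big)^{1/2}\le C\big(\sqrt\Delta+\Delta/\sigma\big).
\]
Since $1/\sigma\le1/\sigma^2\le1/(\sigma\sqrt\mu)$, the bounds \eqref{eq:zdot} and \eqref{eq:nudot} show that the length is at most $C(\sqrt\Delta+\Delta/\sigma)/\sqrt\mu$. Together with the bound $C\Delta/\mu$, this proves the theorem. \sqr

\subsection{Proof of Proposition~\ref{prp:phi}}
\textit{Result 1.} The first term of \eqref{eq:phi} equals $1$ unless $|t-2|<1/2$. In that strip $w=u-\gamma(\bar s)$, whose derivatives are $O(1)$. Everywhere, the derivatives of $w$ of order $j\le3$ are $O(T^j)$. The bracket in \eqref{eq:phi} has bounded derivatives as a function of $(t,w)$, so the second term contributes $O(\eta T^3)$. If $\|w\|\le1$ then $\|u\|\le2T+1$. Hence the third term contributes $O(\eta^2T^4)$, and $|\phi-\phi_0|\le1+9\eta+\eta^2(2T+2)$. The other claims follow from the definitions.

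\textit{Result 2.} All three terms are nonnegative. In the coordinates $(s,t,w)$ they vanish on the line $t=2$, $w=0$. On this line their gradients vanish, and their Hessians are positive semidefinite and involve only $(dt,dw)$. The first term contributes $8\chi'(0)I$.

\textit{Result 3.} Fix $s$ and use the coordinates $(t,w)$. Suppose first that $\rho\le1/4$. There $w$ is a translate of $u$. The gradient of the first term has norm at least $\rho/C$, while the others have gradients $O((\eta+\eta^2T)\rho)$. So $\rho\le C\|\nabla_{t,u}\phi\|$ for large $T$. Results 1 and 2 give $|\nabla_s\phi|\le C\rho$.

It remains to show that $\|\nabla_{t,u}\phi\|>T^{-8}$ when $\rho>1/4$. Choose an absolute $\delta\in(0,1/8)$ with $\chi(\delta^2)\le0.01$ and $\chi((1-\delta)^2)\ge0.99$. The $t$-derivative of the second term is $\eta[(1-\chi)a'+\chi b']$, where $\chi=\chi(\|w\|^2)$ and $|a'|,|b'|\le1$. The gradient of the third term in $(t,w)$ is $O(\eta^2T)$, which is negligible compared with $\eta$. There are four cases.
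\begin{itemize}
\item $\|w\|\le\delta$. Then $|t-2|\ge1/8$ and $|a'|\ge0.12$. The $t$-derivative of the second term has the sign of $t-2$ and size at least $\eta/10$. That of the first term has the same sign or vanishes.
\item $\delta\le\|w\|\le1-\delta$. The radial derivative in $w$ of the sum of the first two terms is at least $2\eta\chi'(\|w\|^2)\|w\|\ge\eta/C$.
\item $\|w\|\ge1-\delta$ and $t\ge-1$. The first term is locally constant and $b'\ge1/\sqrt2$. The second term has $t$-derivative at least $\eta/2$.
\item $\|w\|\ge1-\delta$ and $t\le-1$. Here $w=u$, and all terms are nondecreasing in $\|w\|$. The third has radial derivative at least $\eta^2/2$.
\end{itemize}
In all cases $\|\nabla_{t,w}\phi\|\ge\eta^2/C$ for large $T$. The map $(t,w)\mapsto(t,u)$ has derivative $O(T)$, so $\|\nabla_{t,u}\phi\|\ge T^{-7}/C>T^{-8}$. \sqr

\subsection{Proof of Theorem~\ref{thm:cube}}
We normalize as in the proof of Theorem~\ref{thm:lower}. Let $R\ge2$ and $k\ge1$ be integers with $R^{2k+3}\le1/\mu$, and let $T=\lfloor R^k/\mu\rfloor\le\mu^{-3/2}$. We prove that $Q\ge T/C$ for $n=2k+5$ and small $\mu$. The first claim follows by taking $R=2$ and $k$ maximal. The second follows by fixing $k$ and taking $R$ maximal.

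\textit{A long curve in the cube.} Fix a smooth function $\psi$ on $[0,\infty)$ that vanishes near $0$, is eventually constant, and satisfies $\psi(1)=1$, $0\le\psi(\alpha)\le\alpha$ and $|\psi'|\le2$. The map $\Pi(\xi)=\psi(|\xi|)(\xi/|\xi|)^R$ of $\mathbb C=\reals^2$ is smooth and $R$-Lipschitz. For $y=(y_0,\dots,y_k)\in\reals\times\mathbb C^k$ define $E(y,p)$ by
\begin{gather*}
E_0=y_0-p,\qquad E_1=y_1-e^{\mathrm iRy_0},\\
E_j=y_j-\Pi(y_{j-1})\quad(2\le j\le k).
\end{gather*}
The map $E(\cdot,p)$ is a bijection, and its zero is
\[
\Gamma(p)=(p,e^{\mathrm iRp},\dots,e^{\mathrm iR^kp}).
\]
Its Jacobian is the identity minus a block subdiagonal matrix of norm at most $R$. The inverse Jacobian thus has norm at most $\sum_{j\le k}R^j\le2R^k$, and so $\|y-\Gamma(p)\|\le2R^k\|E\|$.

The nonlinear terms in $E$ depend on distinct blocks of $y$. Hence the derivatives of $E$ of order $j=1,2,3$ are $O(R^j)$, uniformly in $k$, and those of $D=R^{-3}\langle E\rangle$ are $O(1)$. At $\Gamma(p)$ we have $\nabla_y^2D\succeq\mu I/4$. Everywhere,
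\[
\|\nabla_yD\|\ge\|E\|/(2R^{k+3}\langle E\rangle).
\]
If $\|\nabla_yD\|\le\mu/4$, this forces $\langle E\rangle\le2$, and therefore
\begin{equation}\label{eq:eb}
\|y-\Gamma(p)\|\le8\|\nabla_yD\|/\mu.
\end{equation}

\textit{A coordinate along the curve.} If $\|\Gamma(\theta)-\Gamma(\theta')\|\le1/(5R)$, then $R^j|\theta-\theta'|\le1/(2R)$ for $j=0,\dots,k$. This is clear for $j=0$. If it holds for $j$, the next angle is at most $1/2$, so it is at most $\pi/2$ times its chord, which gives the claim for $j+1$.

On the open tube of radius $1/(10R)$ about $\Gamma(\reals)$ we may therefore define
\[
\Theta(y)=\theta+R^{-k}\,\mathrm{Arg}\big(y_ke^{-\mathrm iR^k\theta}\big),
\]
using any $\theta$ with $\|y-\Gamma(\theta)\|<1/(10R)$. The value does not depend on $\theta$, and $\Theta(\Gamma(\theta))=\theta$. The first three derivatives of $R^k\Theta$ are $O(1)$. The same holds for $\Gamma\circ\Theta$, since $\sum_{j\le k}R^{2(j-k)}\le2$. Set
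\[
\zeta(y)=\vartheta\big(2-800R^2\|y-\Gamma(\Theta(y))\|^2\big).
\]
This function vanishes beyond distance $1/(20R)$ from the curve, so it extends smoothly by zero. It equals $1$ within distance $1/(CR)$, and its derivatives of order $j\le3$ are $O(R^j)$.

\textit{The problem.} In the variables $z=(y,\mu t,\mu u)$ let
\[
f=D(y,p)+\mu^3\big[\phi_0+\zeta(y)(\phi-\phi_0)\big],\qquad s=T\Theta(y).
\]
The derivatives of $s$ are $O(1/\mu)$, and $R\le\mu^{-1/5}$. By Proposition~\ref{prp:phi}, the derivatives of the second summand of order $j=1,2,3$ are $O(\mu^{3-j})$. In particular the first three derivatives of $f$ are $O(1)$.

Suppose that $\|\nabla_zf\|=\alpha\mu^2$ with $\alpha\le T^{-8}$. Then $\|\nabla_yD\|=O(\mu^2)$, and \eqref{eq:eb} gives $\|y-\Gamma(p)\|=O(\mu)$. For small $\mu$ it follows that $\zeta=1$ near $y$. Proposition~\ref{prp:phi} now gives $\rho+|\nabla_s\phi|\le C\alpha$, and hence $\|\nabla_yD\|\le C\alpha\mu^2$. Using \eqref{eq:eb} again,
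\begin{equation}\label{eq:close}
\rho+|s-Tp|+\|y-\Gamma(p)\|/\mu\le C\alpha.
\end{equation}
The point $y=\Gamma(p)$, $t=2$, $u=\gamma(Tp)$ minimizes both summands of $f$. By \eqref{eq:close} with $\alpha=0$, it is the only stationary point. Since $\mu|ds|\le C\|dy\|$, a bounded substitution with bounded inverse turns the Hessian there into $\mathrm{diag}(\nabla_y^2D,\mu\mathcal H_s)$. Thus $\nabla_z^2f\succeq\mu I/C$ on the trajectory.

The trajectory lies in $[-1,1]^n$ unless a coordinate of the walk exceeds $1/\mu$ in size. By Kolmogorov's inequality this has probability at most $3T\mu^2\le3\sqrt\mu$. For small $\mu$ and random $\omega$, the method therefore succeeds with probability at least $1/4$. Since $\eps\le\mu^{14}\le\mu^2T^{-8}$, estimate \eqref{eq:close} shows that a successful output hits $\omega$ at a time greater than $T-1$. The initial point is independent of $\omega$, and each evaluation of $f$ needs at most one evaluation of $\phi$. Lemma~\ref{lem:walk} gives $Q\ge T/C$. \sqr

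\end{document}
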